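# Decentralized Online Optimization against an Oblivious Adversary: Complexities Add under I.I.D. Noise and Can Multiply under Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ nodes suffers a loss $g+h$. An oblivious adversary picks $g$ from a class $\mathcal G$, the function $h$ is drawn independently from an unknown law on a class $\mathcal H$, and only the sum is revealed. We study static regret over a finite decision set of any size, with full-information feedback and unrestricted messages and computation. The classes are bounded and symmetric but otherwise arbitrary: there is no convexity or smoothness, and $\mathcal H$ may be hard to learn online.

For i.i.d. noise, on every connected graph and once $T$ is at least $n$ times the diameter, the minimax regret is within universal constants of $n\,\mathrm{Seq}_T(\mathcal G)+\mathrm{Rad}_{nT}(\mathcal H)$. These are the sequential and the classical Rademacher complexities.

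This law fails if the noise distribution drifts, even with its mean fixed. For suitable classes of online dimension $L$ and statistical dimension $d$, the learning time on the complete graph rises from $O(L+d/n)$ to $\Theta(L\lceil d/n\rceil)$. For classes of square-root complexity and large enough $T$, we determine the worst-case regret under drift up to a logarithm on every graph, and up to constants on vertex-transitive graphs. Per node it is $T^{3/4}$ without edges, $T^{2/3}$ on a long ring and $T^{5/8}$ on a large two-dimensional torus.

## 1 Notations and assumptions

The regret of a network of $n$ nodes over $T$ rounds is

$$\mathcal R_T=\mathbb E\Big[\sum_{i=1}^n\sum_{t=1}^T f_{i,t}(x_{i,t})-\min_{x\in\mathcal X}\sum_{i=1}^n\sum_{t=1}^T f_{i,t}(x)\Big],\qquad f_{i,t}=g_{i,t}+h_{i,t}.$$

This is the mixed loss of [DOO, 2018], with its weights $\beta$ and $1-\beta$ absorbed into the two terms. That manuscript bounds the cost of each term for convex Euclidean losses. We ask what each term costs for arbitrary losses.

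The set $\mathcal X$ is finite, and no bound depends on its size. Functions on $\mathcal X$ are vectors, measured by the seminorm $\|f\|=\max f-\min f$.

Predictions may be randomized. After each round, a node sees its whole function $f_{i,t}$, but not the two summands, and sends any message to its neighbors. Thus $x_{i,t}$ may depend on $f_{j,s}$ exactly when $s+\max\{1,\mathrm{dist}(i,j)\}\le t$. The graph, the classes and $T$ are known. We write $\Delta$ for the diameter ($\Delta=1$ if $n=1$) and $\mathrm{Ball}(i,b)$ for the nodes within distance $b$ of $i$.

**Assumption 1.**

- *The classes $\mathcal G,\mathcal H\subset\mathbb R^{\mathcal X}$ are nonempty, bounded and closed under negation.*
- *The losses $g_{i,t}\in\mathcal G$ are fixed before the first round.*
- *The losses $h_{i,t}\in\mathcal H$ are independent, with unknown laws $\mathcal D_{i,t}$ and a common unknown mean $\bar h$.*

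**Assumption 2 ($S$ pieces).** *Time splits into at most $S$ unknown intervals, of lengths $T_1,T_2,\dots$, on each of which $\mathcal D_{i,t}$ depends on neither $i$ nor $t$.*

Let $\mathcal R^{\rm drift}_T$ be the minimax regret under Assumption 1, and $\mathcal R^{(S)}_T$ the minimax regret under both assumptions. The case $S=1$ is i.i.d. noise. For independent uniform signs $\epsilon_j$, put

$$\mathrm{Seq}_k=\sup\mathbb E\Big\|\sum_{j=1}^k\epsilon_j\,g_j(\epsilon_1,\dots,\epsilon_{j-1})\Big\|,\qquad \mathrm{Rad}_k=\sup_{h_1,\dots,h_k\in\mathcal H}\mathbb E\Big\|\sum_{j=1}^k\epsilon_jh_j\Big\|,$$

where the first supremum is over $\mathcal G$-valued maps $g_j$. Both sequences are nondecreasing and subadditive. The classes have *type $(A,B)$*, for $A,B>0$, if $\mathrm{Seq}_k\le A\sqrt k$ and $\mathrm{Rad}_k\le B\sqrt k$ for all $k$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

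## 2 Algorithm

Both algorithms use the concave function $\Phi_K$ of Lemma 1. It is the function $u\mapsto\min u$, smoothed for $K$ steps in the directions of $\mathcal G$ only. Its supergradients are distributions on $\mathcal X$, and $\nabla\Phi_K$ denotes the one of least Euclidean norm.

---

**Algorithm 1** DRL: Decentralized Resampled Leader.

**Require:** $T$, $\Delta$ and $\Phi=\Phi_T$.

1. Cut time into blocks of $\Delta$ rounds. The odd and the even blocks form two separate runs, each numbering its own rounds $1,2,\dots$. Nodes relay all losses, so at the start of a block every node knows all earlier losses of that run.
2. In each run, draw $\pi_1,\pi_2,\dots$ independently and uniformly from $[n]$. Write $\bar f_s=\frac1n\sum_jf_{j,s}$.
3. Before round $t+1$, with $t_0=\Delta\lfloor t/\Delta\rfloor$, node $i$ forms the following state (all sums have $s\ge1$):
$$U_{i,t}=\sum_{s\le t-\Delta}\bar f_s+\sum_{t-\Delta<s\le t_0}f_{\pi_s,s}+\sum_{t_0<s\le t}f_{i,s}.\tag{1}$$
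4. Its hint $y_{i,t}$ is the average of $\bar f_1,\dots,\bar f_{t_0}$ if $t_0>0$, and the average of $f_{i,1},\dots,f_{i,t}$ otherwise, with $y_{i,0}=0$.
5. It draws $x_{i,t+1}$ from $\nabla\Phi(U_{i,t}+y_{i,t})$.

---

The middle sum in (1) replaces known averages by the losses of random nodes. After the first block, this keeps exactly $\Delta$ unaveraged samples in the state, so their noise is paid for once per piece instead of once per block. The algorithm needs no knowledge of $\mathcal H$ or $S$.

**Theorem 1.** *On every connected graph, under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathcal R_T\le12\,n\,\mathrm{Seq}_T+32\sum_{s}\mathrm{Rad}_{nT_s}+34\,nS\,\mathrm{Rad}_\Delta .$$

*Conversely, for every graph and every pair of classes as in Assumption 1,*

$$\mathcal R_T^{(1)}\ge\tfrac1{10}\big(n\,\mathrm{Seq}_T+\mathrm{Rad}_{nT}+n\,\mathrm{Rad}_1\big).$$

**Corollary 1 (complexities add).** *For every such pair of classes, every connected graph and every $T\ge n\Delta$,*

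$$\mathcal R_T^{(1)}\asymp n\,\mathrm{Seq}_T+\mathrm{Rad}_{nT}.$$

Thus every node pays the online complexity of $\mathcal G$, while the network pays the statistical complexity of $\mathcal H$ once, on the pooled sample. Neither term has a graph factor.

**Corollary 2 (dynamic regret).** *Let the graph be connected, the classes of type $(A,B)$, and $r=\mathrm{Seq}_1+\mathrm{Rad}_1$. Fix a comparator sequence with at most $D$ switches, where only $D$ is known. Suppose Assumptions 1 and 2 hold with $S=1$ between consecutive switches, with independent noise throughout. The law and its mean may change at a switch. Then some algorithm has expected regret against this sequence*

$$\lesssim(nA+B\sqrt n)\sqrt{(D+1)T}+nr\sqrt{DT\log T}+nB(D+1)\sqrt\Delta .$$

For arbitrary drift we use a second algorithm.

---

**Algorithm 2** CML: Clustered Minibatch Leader.

**Require:** a partition of the nodes into clusters, each with an integer bound $\ell\ge1$ on the distances between its nodes.

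1. Each cluster cuts time into $K=\lceil T/\ell\rceil$ blocks of $\ell$ rounds. The odd and the even blocks form two runs.
2. Let $F_k$ be the cluster's average loss over the $k$-th block of a run, with $F_0=0$.
3. Throughout that block, all nodes of the cluster draw from $\nabla\Phi_K\big(\sum_{j<k}F_j+F_{k-1}\big)$.

---

Define the *learning time* as the least $T_0$ such that the minimax regret is at most $nT/5$ for all $T\ge T_0$.

**Theorem 2 (complexities can multiply).** *For all integers $L,d\ge1$ there are symmetric $[-2,2]$-valued classes with $\mathrm{Seq}_k\lesssim\sqrt{Lk}$ and $\mathrm{Rad}_k\lesssim\sqrt{dk}$ whose learning time on the complete graph is*

$$O(L+d/n)\ \text{ for i.i.d. noise},\qquad\Theta\big(L\lceil d/n\rceil\big)\ \text{ under Assumption 1 alone}.$$

For general graphs, put $m_b=B^2T/(A^2b^2)$. Call a set $I$ of nodes *$b$-sparse* if $|\mathrm{Ball}(i,b)\cap I|\le m_b$ for all $i\in I$. Let

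$$\Lambda=\max\Big\{n,\ \max_{b\in[T]}\ \max_{I\ b\text{-sparse}}|I|\sqrt b\Big\}.$$

The suprema below range over all finite decision sets and all classes of type $(A,B)$.

**Theorem 3.** *Let $T\ge(B/A)^6$. On every graph, connected or not,*

$$A\Lambda\sqrt T\lesssim\sup\mathcal R_T^{\rm drift}\lesssim A\Lambda\sqrt T\log(2T).$$

*If the graph is vertex-transitive and $b^\circ$ is the least integer $b\ge1$ with $|\mathrm{Ball}(i,b)|>m_b$, then*

$$\sup\mathcal R_T^{\rm drift}\asymp nA\sqrt{b^\circ T}.$$

For example, let $A=B=1$. Without edges, the worst-case regret per node is of order $T^{3/4}$. On a torus of fixed dimension $k$ and side at least $T$, it is of order $T^{(k+3)/(2k+4)}$. On the complete graph it is of order $\sqrt T+T^{3/4}n^{-1/4}$. So under drift, communication in a large network improves the exponent of $T$.

**Corollary 3 (the transition).** *Fix $A$, $B$ and a connected graph. For all sufficiently large $T$ and all $S\ge1$,*

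$$\sup\mathcal R_T^{(S)}\asymp nA\sqrt T+B\sqrt{nT\min\big\{S,\ (A/B)\sqrt{nT}\big\}}.$$

**Earlier work.** For smooth convex losses, Zhao et al. [2019] obtain static regret with leading term $\sqrt{T(n^2G^2+n\sigma^2)/(1-\rho)}$, where $1-\rho$ is the spectral gap. Sachs et al. [2022] and Chen et al. [2023] treat one learner with smooth convex losses between the stochastic and adversarial cases. In those models the noise is itself learnable online, so its law may drift at no cost. For linear losses on a finite subset of the Euclidean unit ball, with adversarial and random gradients bounded by $G$ and $\sigma$, Theorem 1 with $S=1$ gives $O(nG\sqrt T+\sigma\sqrt{nT}+n\sigma\sqrt\Delta)$.

The two pure cases for one learner are in [Rakhlin et al., 2011, 2015]. In hybrid learning [Lazaric and Munos, 2009; Wu et al., 2024] the random features are observed, whereas our random term is hidden. The graph-dependent lower bounds of Wan et al. [2024] charge each node the global loss, which is a different regret. Vogels et al. [2022] measure topology by an effective number of neighbors, in the spirit of Theorem 3.

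Several tools are borrowed:

- The potential follows the Burkholder method [Pisier, 1975; Foster et al., 2018].
- Hints come from [Rakhlin and Sridharan, 2013], interleaved runs from [Weinberger and Ordentlich, 2002], and minibatches from [Dekel et al., 2012].
- Lemma 3 uses the reverse martingale property of sample means and is related to the stability arguments of Shalev-Shwartz et al. [2010].
- Lemma 7 descends a tree in phases, as in [Ben-David et al., 2009].

**Limitations.** We claim no computational or communication efficiency. For nonlinear convex losses in high dimension our complexities can be large, so these results do not replace dimension-free gradient bounds. We leave open whether Corollary 1 holds against an adversary that reacts to past noise.

## Appendix

**Proof to Theorem 1.**

*Upper bound.* Fix a run, of length $T'$. Put $c=4\,\mathrm{Seq}_T/T$ and $z_{i,s}=h_{i,s}-\bar h$. Write

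$$U_{i,t}=\Gamma_{i,t}+t\bar h+N_{i,t},$$

where $\Gamma_{i,t}$ and $N_{i,t}$ are given by (1) with $g$ and $z$ in place of $f$. The only randomness in $\Gamma_{i,t}$ is $\pi$. Given $\pi$, the vector $N_{i,t}$ has the law of

$$N_t=\sum_{s\le t-\Delta}\frac1n\sum_jz_{j,s}+\sum_{t-\Delta<s\le t}z_{1,s},$$

whatever $i$, $t_0$ and $\pi$ are. Hence $\mathbb E\Phi(U_{i,t}+v)=\mathbb E\Psi_t(\Gamma_{i,t}+v)$ for fixed $v$, where $\Psi_t(u)=\mathbb E\Phi(u+t\bar h+N_t)$ is concave. Define

$$e_t=\sup_u\big[\mathbb E\Phi(u+N_{t-1})-\mathbb E\Phi(u+N_t)\big].$$

The hint has the form $y_{i,t}=\gamma+\bar h+\zeta_{i,t}$ with $\gamma\in\mathrm{conv}\,\mathcal G$. Here $\zeta_{i,0}=-\bar h$, and for $t\ge1$ the vector $\zeta_{i,t}$ is an average of the $z$'s.

*Inside a block.* Hold $t_0$ fixed and use (1) for $t_0\le t\le t_0+\Delta$. For $t<t_0+\Delta$, with $g=g_{i,t+1}$,

$$\begin{aligned}\mathbb Ef_{i,t+1}(x_{i,t+1})&\overset{①}{\le}\mathbb E\Psi_t(\Gamma_{i,t}+g+\bar h)-\mathbb E\Phi(U_{i,t})+c+\mathbb E\|\zeta_{i,t}\|\\&\le\mathbb E\Psi_{t+1}(\Gamma_{i,t}+g)-\mathbb E\Phi(U_{i,t})+c+e_{t+1}+\mathbb E\|\zeta_{i,t}\|\\&\overset{②}{\le}\mathbb E\Phi(U_{i,t+1})-\mathbb E\Phi(U_{i,t})+c+e_{t+1}+\mathbb E\|\zeta_{i,t}\|.\end{aligned}\tag{2}$$

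Step ① uses Lemma 2 and the independence of $z_{i,t+1}$ from the prediction. Step ② is Jensen's inequality, because $\Gamma_{i,t+1}$ is the expectation of $\Gamma_{i,t}+g$ over $\pi_{t+1-\Delta}$. (The two vectors coincide if $t+1\le\Delta$.)

*Between blocks.* At $t=t_0+\Delta$ the value of $t_0$ advances. The terms $g_{i,s}$ of the finished block become $g_{\pi_s,s}$, which turns $\Gamma_{i,t}$ into a vector $\Gamma'$. With $\bar g_s=\frac1n\sum_jg_{j,s}$,

$$\frac1n\sum_i\Psi_t(\Gamma_{i,t})\le\Psi_t\Big(\sum_{s\le t}\bar g_s\Big)\le\mathbb E\Psi_t(\Gamma')+\Delta c.\tag{3}$$

The first inequality is concavity. The second applies Lemma 1(c) in turn to the $\Delta$ independent centered vectors $g_{\pi_s,s}-\bar g_s\in2\,\mathrm{conv}\,\mathcal G$.

*Telescoping.* Given the losses, the average of $U_{i,T'}$ over $i$ and $\pi$ is $\sum_s\bar f_s$. So $\frac1n\sum_i\mathbb E\Phi(U_{i,T'})\le\mathbb E\min\sum_s\bar f_s$. By (2), (3) and Lemma 1(a), the regret per node of this run is at most

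$$2\,\mathrm{Seq}_T+2cT'+\sum_{t=1}^{T'}e_t+\frac1n\sum_i\sum_{t=0}^{T'-1}\mathbb E\|\zeta_{i,t}\|.\tag{4}$$

*The noise terms.* We pass from $N_{t-1}$ to $N_t$ in three steps:

1. Delete $z_{1,t-\Delta}$.
2. Insert $z_{1,t}$.
3. Insert the $n$ vectors $z_{j,t-\Delta}/n$, one at a time.

Steps 1 and 3 are absent when $t\le\Delta$. If rounds $t-\Delta$ and $t$ lie in one piece, steps 1 and 2 together preserve the law and cost nothing.

Otherwise $t$ is the $j$-th round of its piece in this run, for some $j\le\Delta$, and the $j-1$ earlier samples of that piece are present with weight one. Step 1 cannot decrease $\mathbb E\Phi$, by Jensen's inequality. Step 2 decreases it by at most $2\,\mathrm{Rad}_j/j$, by Lemmas 3 and 4.

In step 3, the same lemmas show that the $j$-th vector of weight $1/n$ from a given piece costs at most $2\,\mathrm{Rad}_j/(nj)$. Summing with Lemma 4 gives

$$\sum_te_t\le8S\,\mathrm{Rad}_\Delta+\frac8n\sum_s\mathrm{Rad}_{nT_s}.$$

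Lemma 4 also gives

$$\sum_t\mathbb E\|\zeta_{i,t}\|\le\mathrm{Rad}_1+\sum_{j<\Delta}\frac{2\,\mathrm{Rad}_j}{j}+\sum_{k\le T/\Delta}\frac{2\,\mathrm{Rad}_{nk\Delta}}{nk}\le9\,\mathrm{Rad}_\Delta+\frac8n\mathrm{Rad}_{nT}.$$

Add (4) over the two runs, whose lengths sum to $T$, and use $\mathrm{Rad}_{nT}\le\sum_s\mathrm{Rad}_{nT_s}$. This proves the upper bound.

*Lower bound.* It suffices to use random instances drawn before the first round. Below, any component that is not specified is a fixed member of its class times independent uniform signs. Such a component has expected loss zero for the learner, and by Jensen's inequality it can only lower the expected minimum.

First, give every node $g_{i,t}=\epsilon_tg_t(\epsilon_1,\dots,\epsilon_{t-1})$, and let $Z$ be the sum over $t$. The learner's expected loss is zero, so the regret is at least $n\,\mathbb E\max(-Z)$. Negating the maps $g_t$ gives $n\,\mathbb E\max Z$. Hence $\mathcal R^{(1)}_T\ge n\,\mathrm{Seq}_T/2$.

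Second, let $q=nT$ and fix $h_1,\dots,h_q\in\mathcal H$. Draw each $h_{i,t}$ by choosing a uniform index and a uniform sign. The total noise is $\sum_lc_lh_l$, where the signs of the $c_l$ are independent and uniform given their absolute values. Also $\mathbb E|c_l|\ge(1-1/q)^{q-1}\ge1/e$. Jensen's inequality over the absolute values gives $\mathcal R_T^{(1)}\ge\mathrm{Rad}_{nT}/(2e)$.

Third, let the law be the point mass at $\epsilon h$, for a single hidden sign $\epsilon$. Against a minimizer of $\epsilon h$, the first round costs $n\|h\|/2$, and later rounds have nonnegative expected cost. Hence $\mathcal R_T^{(1)}\ge n\,\mathrm{Rad}_1/2$.

The three bounds combine because $2+2e+2<10$. □

**Proof to Corollaries 1 and 2.** If $T\ge n\Delta$, Lemma 4 gives $n\,\mathrm{Rad}_\Delta\le2\,\mathrm{Rad}_{nT}$, which proves Corollary 1.

For Corollary 2, there are at most $T^D$ ways to cut time at $D$ or fewer points. Each defines an expert that runs Algorithm 1 afresh on every interval. Every node combines these experts by exponential weights on its own losses, at an extra cost of at most $r\sqrt{DT\ln T/2}$ by Lemma 8(c). Apply Theorem 1 on each interval of the correct expert, and sum by Cauchy–Schwarz. □

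**Proof to Theorem 2.** Take the classes of Lemma 6 with $N=2^d$, and note that $\mathrm{Rad}_1\le4$. For i.i.d. noise, Theorem 1 gives

$$\frac{\mathcal R_T}{nT}\lesssim\sqrt{\frac LT}+\sqrt{\frac d{nT}}+\frac1T,$$

so the learning time is $O(L+d/n)$. Under drift, Lemma 5 with one cluster and $\ell\le T$ gives

$$\frac{\mathcal R_T}{nT}\lesssim\sqrt{\frac{L\ell}T}+\sqrt{\frac d{n\ell}}+\frac\ell T.$$

Taking $\ell$ to be a large constant multiple of $\tau=\lceil d/n\rceil$ shows that the learning time is $O(L\tau)$.

Conversely, apply Lemma 7 with $I=[n]$, $\varepsilon=\sigma=1$ and $m=d-1\ge n(\tau-1)$. At $T=L\tau$ the regret is at least $nT/4$. □

**Proof to Theorem 3.**

*Upper bound.* Let $b_{\max}=2\max\{1,(B/A)\sqrt T\}$. The condition on $T$ gives $b_{\max}\le2T\min\{1,A^2/B^2\}$. Consider $b\le b_{\max}$ and a cluster of more than $m_b$ nodes at mutual distances at most $\ell=4b$. By Lemma 5, its regret per node is

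$$\lesssim A\sqrt{bT}+\frac{BT}{\sqrt{b\,m_b}}+Bb\lesssim A\sqrt{bT}.\tag{5}$$

The regret of the network is at most the sum of the regrets of its clusters.

Build clusters at scales $b=1,2,4,\dots$. At scale $b$, while some unassigned node has more than $m_b$ unassigned nodes in its ball of radius $b$, make those nodes a cluster. The nodes left after scale $b$ form a $b$-sparse set. None is left once $m_b<1$, which happens at a scale at most $b_{\max}$.

Scale $1$ assigns at most $n$ nodes, and the nodes assigned at a scale $b\ge2$ lie in a $(b/2)$-sparse set. By (5), each of the $O(\log 2T)$ scales costs $O(A\Lambda\sqrt T)$.

For a vertex-transitive graph, choose instead a maximal set of centers at mutual distances greater than $2b^\circ$. Assign each node to a nearest center. Each cluster contains a ball of radius $b^\circ$ and has distances at most $4b^\circ$. Since $b^\circ\le b_{\max}$, (5) applies with $b=b^\circ$.

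*Lower bound.* Take $\mathcal G=\{\pm g\}$ with $\|g\|=A$, and $\mathcal H=\{0\}$. Theorem 1 and Lemma 8(a) give regret $\gtrsim nA\sqrt T$.

Now let $I$ be nonempty and $b$-sparse, with $b\le T$. In Lemma 7, take

$$N=2,\quad\tau=b,\quad L=\lfloor T/b\rfloor,\quad\sigma=\frac B{C_0},\quad\varepsilon=\frac{A}{5B\sqrt L},\quad m=b\,m_b,$$

with $C_0$ from Lemma 6. Then $1\le m\le2B^2L/A^2$, so $\varepsilon^2m\le1/10$. Hence $\varepsilon\le1$ and $(1+\varepsilon^2)^m\le9/8$. The classes have type $(A,B)$ by Lemma 6, and the regret is at least

$$\varepsilon\sigma|I|Lb/4\gtrsim|I|A\sqrt{bT}.$$

In the vertex-transitive case with $b^\circ\ge2$, the whole node set is $(b^\circ-1)$-sparse and $b^\circ-1\le(B/A)\sqrt T\le T$. □

**Proof to Corollary 3.** Put $S^*=(A/B)\sqrt{nT}$. For large $T$ we have $1\le S^*\le T/(n\Delta)$.

If $S\le S^*$, use Theorem 1 together with $\sum_s\sqrt{T_s}\le\sqrt{ST}$ and $nS\sqrt\Delta\le\sqrt{nST}$. If $S>S^*$, use Lemma 5 with one cluster and $\ell=\lceil T/S^*\rceil\ge\Delta$. Its first two terms are $O(B\sqrt{nTS^*})$. Its third grows only as $\sqrt T$ and is smaller for large $T$.

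For the lower bound, the term $nA\sqrt T$ was obtained above. Apply Lemma 7 with $I=[n]$, $N=2$ and

$$L=\lfloor\min\{S,S^*\}\rfloor,\quad\tau=\lfloor T/L\rfloor,\quad m=n\tau,\quad\sigma=B/C_0,\quad\varepsilon=\tfrac15\sqrt{L/(nT)}.$$

Here $\varepsilon^2m\le1/25$, and the classes have type $(A,B)$ because $L\le S^*$. The regret is $\gtrsim B\sqrt{nTL}$. □

**Lemma 1.** *For each $K\ge1$ there is a concave function $\Phi=\Phi_K$ on $\mathbb R^{\mathcal X}$ with these properties.*

*(a) $\min u-2\,\mathrm{Seq}_K\le\Phi(u)\le\min u$.*

*(b) $\min v\le\Phi(u+v)-\Phi(u)\le\max v$. In particular, all supergradients are probability vectors.*

*(c) For every supergradient $p$ at $u$ and every $\delta\in2\,\mathrm{conv}\,\mathcal G$,*

$$\Phi(u+\delta)\ge\Phi(u)+\langle p,\delta\rangle-4\,\mathrm{Seq}_K/K.$$

*Proof.* Let $\lambda=2\,\mathrm{Seq}_K/K$ and

$$\Phi(u)=\inf\mathbb E\big[\min(u+2M_\tau)+\lambda\tau\big],\qquad M_\tau=\sum_{j\le\tau}\epsilon_jg_j(\epsilon_1,\dots,\epsilon_{j-1}).$$

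The infimum is over $\mathcal G$-valued maps $g_j$ and bounded stopping times $\tau\ge0$ of the signs. Concavity and (b) are inherited from the minimum, and $\tau=0$ gives the upper bound in (a).

Cut $M_\tau$ into stretches of $K$ steps. Given the past, each stretch that starts has expected seminorm at most $\mathrm{Seq}_K$, since stopping a martingale cannot increase its expected seminorm. Therefore

$$-\mathbb E\min M_\tau\le\mathbb E\|M_\tau\|\le(1+\mathbb E\tau/K)\,\mathrm{Seq}_K,$$

which gives the lower bound in (a).

For $g\in\mathcal G$, prefixing one step gives $\Phi(u)\le\frac12\Phi(u+2g)+\frac12\Phi(u-2g)+\lambda$. Together with $\Phi(u-2g)\le\Phi(u)-\langle p,2g\rangle$, this proves (c) for $\delta=2g$. The set of $\delta$ satisfying (c) is convex. □

**Lemma 2.** *Let $y=\gamma'+\bar h+\zeta$ with $\gamma'\in\mathrm{conv}\,\mathcal G$, and let $p=\nabla\Phi_K(u+y)$. For all $\gamma\in\mathrm{conv}\,\mathcal G$,*

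$$\langle p,\gamma+\bar h\rangle\le\Phi_K(u+\gamma+\bar h)-\Phi_K(u)+4\,\mathrm{Seq}_K/K+\|\zeta\|.$$

*Proof.* Put $\delta=\gamma-\gamma'$ and $c=4\,\mathrm{Seq}_K/K$. Lemma 1(b), Lemma 1(c) and concavity give, in this order,

$$\Phi_K(u+\gamma+\bar h)+\max\zeta\ge\Phi_K(u+y+\delta)\ge\Phi_K(u+y)+\langle p,\delta\rangle-c\ge\Phi_K(u)+\langle p,y+\delta\rangle-c.$$

Finally, $\langle p,y+\delta\rangle\ge\langle p,\gamma+\bar h\rangle+\min\zeta$. □

**Lemma 3.** *Let $W_j$ be the sum of the first $j$ terms of an i.i.d. centered sequence. Let $Y$ be an integrable random vector independent of that sequence. Then*

$$\mathbb E\Phi_K(Y+W_{j-1})-\mathbb E\Phi_K(Y+W_j)\le\mathbb E\|W_j\|/j.$$

*Proof.* By exchangeability, $\mathbb E[W_{j-1}\mid Y,W_j]=W_j-W_j/j$. Jensen's inequality and Lemma 1(b) give

$$\mathbb E\Phi_K(Y+W_{j-1})\le\mathbb E\Phi_K(Y+W_j-W_j/j)\le\mathbb E\Phi_K(Y+W_j)-\mathbb E\min W_j/j.$$

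The claim follows because $\mathbb E\max W_j\ge0$. □

**Lemma 4.** *For independent random $h_1,\dots,h_j\in\mathcal H$, we have $\mathbb E\|\sum_l(h_l-\mathbb Eh_l)\|\le2\,\mathrm{Rad}_j$. Moreover,*

$$\mathrm{Rad}_j\le2\sqrt{j/q}\,\mathrm{Rad}_q\quad(j\le q),\qquad\sum_{j\le q}\frac{\mathrm{Rad}_j}j\le4\,\mathrm{Rad}_q.$$

*Proof.* The first claim is symmetrization with an independent copy. For the second, repeat each of $j$ functions $k=\lfloor q/j\rfloor\ge q/(2j)$ times. Each function gets an independent symmetric coefficient of expected absolute value at least $\sqrt{k/2}$, by Lemma 8(a). Jensen's inequality gives $\mathrm{Rad}_q\ge\sqrt{k/2}\,\mathrm{Rad}_j$. Summing over $j$ gives the third claim. □

**Lemma 5.** *Under Assumption 1, a cluster of $m$ nodes in Algorithm 2 has regret at most*

$$8m\ell\,\mathrm{Seq}_K+4K\,\mathrm{Rad}_{m\ell}+3m\ell\,\mathrm{Rad}_1.$$

*Proof.* For the analysis, complete the last block with copies of $\bar h$. This changes the regret by at most $m\ell\,\mathrm{Rad}_1$.

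In each run, $F_k=\gamma_k+\bar h+Z_k$ with $\gamma_k\in\mathrm{conv}\,\mathcal G$. The vector $Z_k$ is centered, is independent of the distribution $p_k$ played in block $k$, and has $\mathbb E\|Z_k\|\le2\,\mathrm{Rad}_{m\ell}/(m\ell)$. Put $Z_0=-\bar h$ and $U_k=\sum_{j\le k}F_j$. Lemmas 2 and 1(b) give

$$\mathbb E\langle p_k,F_k\rangle\le\mathbb E\Phi_K(U_k)-\mathbb E\Phi_K(U_{k-1})+4\,\mathrm{Seq}_K/K+\mathbb E\|Z_{k-1}\|+\mathbb E\|Z_k\|.$$

Sum over the two runs, which have $K$ blocks in total, apply Lemma 1(a), and multiply by $m\ell$. □

For the lower bounds, let $\mathcal X=[N]^L$ with $N\ge2$. For a word $u$, let $\mathbf 1_u$ indicate the points with prefix $u$. Define

$$\mathcal G_0=\{0\}\cup\{\pm\mathbf 1_u:1\le|u|\le L\},\qquad\mathcal H_0=\Big\{\sum_{a\in[N]}w_a\mathbf 1_{ua}:|u|<L,\ w\in[-2,2]^N\Big\}.$$

**Lemma 6.** *There is a universal $C_0\ge1$ such that $\mathrm{Seq}_k(\mathcal G_0)\le2\sqrt{Lk}$ and $\mathrm{Rad}_k(\mathcal H_0)\le C_0\sqrt{k\log_2N}$.*

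*Proof.* A signed sum from $\mathcal G_0$ equals $\sum_uZ_u\mathbf 1_u$, where $\sum_u\mathbb EZ_u^2\le k$ by orthogonality of martingale increments. A point has $L$ nonempty prefixes, so the absolute value of the sum there is at most $(L\sum_uZ_u^2)^{1/2}$. This proves the first bound.

For the second, convexity lets us take all $w_a=\pm2$. Each function is then $2(\mathbf 1_P-\mathbf 1_Q)$, where $P$ and $Q$ are unions of children of a single word. Consider any $v$ such sets. The membership pattern of a point $x$ is determined by the longest of the $v$ words that is a prefix of $x$, if there is one, and by the next symbol of $x$. So there are at most $1+vN$ patterns, and the VC dimension is $O(\log N)$. Apply Lemma 8(b) to the $P$'s and to the $Q$'s. □

**Lemma 7.** *Let $I$ be a nonempty set of nodes, $L\tau\le T$, $\sigma>0$ and $0<\varepsilon\le1$. Suppose*

$$m\ge(\tau-1)\max_{i\in I}|\mathrm{Ball}(i,\tau)\cap I|,\qquad(1+\varepsilon^2)^m\le9N/16.$$

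*Then the classes $\varepsilon\sigma\mathcal G_0$ and $\sigma\mathcal H_0$ have $\mathcal R_T^{\rm drift}\ge\varepsilon\sigma|I|L\tau/4$. If $I=[n]$, the same bound holds for $\mathcal R_T^{(L)}$.*

*Proof.* Draw $\theta$ uniformly from $[N]^L$, and use $L$ phases of $\tau$ rounds. Nodes outside $I$ receive zero losses. In phase $k$, with $u=(\theta_1,\dots,\theta_{k-1})$, each node of $I$ receives in each round an independent copy of

$$f=\sigma\sum_aY_a\mathbf 1_{ua}.$$

The $Y_a$ are independent signs, all uniform except that $\mathbb EY_{\theta_k}=-\varepsilon$. Any remaining rounds extend the last phase.

For fixed $\theta$, put $g=-\varepsilon\sigma\mathbf 1_{u\theta_k}$ and $h=f-g$. Then $h$ lies in $\sigma\mathcal H_0$ and has mean zero. So Assumption 1 holds, and if $I=[n]$ then Assumption 2 holds with $L$ pieces.

Against the comparator $\theta$, a prediction by a node of $I$ in phase $k$ has expected regret $\varepsilon\sigma$ times the probability that it lacks the prefix $u\theta_k$. In particular, the extra rounds contribute a nonnegative amount.

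Condition on $u$ and on all earlier phases, so that $\theta_k$ is uniform. In the first $\tau$ rounds of phase $k$, the prediction depends on at most $m$ samples from that phase. Let $\mathbb E_0$ denote expectation when all their signs are uniform. The likelihood ratio $\rho_a$ of the case $\theta_k=a$ is a product of at most $m$ independent factors $1-\varepsilon Y_a$, so $\mathbb E_0\rho_a^2\le(1+\varepsilon^2)^m$. The probability of a correct prefix is therefore at most

$$\frac1N\mathbb E_0\max_a\rho_a\le\frac1N\Big(\sum_a\mathbb E_0\rho_a^2\Big)^{1/2}\le\sqrt{\frac{(1+\varepsilon^2)^m}N}\le\frac34.$$

Sum over nodes and rounds. Some fixed $\theta$ does at least as badly as the average. □

**Lemma 8 (known results).**

*(a) [Szarek, 1976]* $\ \mathbb E|\epsilon_1+\dots+\epsilon_k|\ge\sqrt{k/2}$.

*(b) [Dudley, 1978; see Wainwright, 2019, Chapter 5] If $\mathcal V\subset\{0,1\}^k$ has VC dimension at most $v$, with $v\ge1$, then $\mathbb E\max_{a\in\mathcal V}|\sum_j\epsilon_ja_j|\lesssim\sqrt{vk}$.*

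*(c) [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] If the losses of $J$ experts lie in an interval of length $r$ in each round, exponential weights has regret at most $r\sqrt{T\ln J/2}$.*

## References

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic Online Learning. *COLT*, 2009.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao, and L. Zhang. Optimistic Online Mirror Descent for Bridging Stochastic and Adversarial Online Convex Optimization. *arXiv:2302.04552*, 2023.

O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal Distributed Online Prediction Using Mini-Batches. *JMLR*, 2012.

[DOO] Decentralized Online Optimization. Manuscript, Dec. 2018.

R. M. Dudley. Central Limit Theorems for Empirical Measures. *Annals of Probability*, 1978.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online Learning: Sufficient Statistics and the Burkholder Method. *arXiv:1803.07617*, 2018.

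A. Lazaric and R. Munos. Hybrid Stochastic-Adversarial On-line Learning. *COLT*, 2009.

G. Pisier. Martingales with Values in Uniformly Convex Spaces. *Israel Journal of Mathematics*, 1975.

A. Rakhlin and K. Sridharan. Online Learning with Predictable Sequences. *COLT*, 2013.

A. Rakhlin, K. Sridharan, and A. Tewari. Online Learning: Stochastic and Constrained Adversaries. *arXiv:1104.5070*, 2011.

A. Rakhlin, K. Sridharan, and A. Tewari. Online Learning via Sequential Complexities. *JMLR*, 2015.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between Stochastic and Adversarial Online Convex Optimization: Improved Regret Bounds via Smoothness. *arXiv:2202.07554*, 2022.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, Stability and Uniform Convergence. *JMLR*, 2010.

S. J. Szarek. On the Best Constants in the Khinchin Inequality. *Studia Mathematica*, 1976.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond Spectral Gap: The Role of the Topology in Decentralized Learning. *arXiv:2206.03093*, 2022.

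M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

Y. Wan et al. Optimal and Efficient Algorithms for Decentralized Online Convex Optimization. *arXiv:2402.09173*, 2024.

M. J. Weinberger and E. Ordentlich. On Delayed Prediction of Individual Sequences. *IEEE Transactions on Information Theory*, 2002.

C. Wu, J. Sima, and W. Szpankowski. Oracle-Efficient Hybrid Online Learning with Unknown Distribution. *arXiv:2401.15520*, 2024.

Y. Zhao, C. Yu, P. Zhao, H. Tang, S. Qiu, and J. Liu. Decentralized Online Learning: Take Benefits from Others' Data without Sharing Your Own to Track Global Trend. *arXiv:1901.10593*, 2019.
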